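# An Arccosine Law for Active Estimation of Causal Quantities with Many Balanced Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Active estimation of causal quantities (ActiveCQ) chooses which outcomes to measure in a pool of observational records. Its published guarantee concerns the posterior variance of a Gaussian process. We ask how fast the actual mean squared error can decay. Our model has a binary treatment, a bounded regression function, and a discrete confounder whose number of levels is proportional to the pool size $N$. Every treatment–stratum cell has probability within a factor $1\pm\rho$ of uniform, for a known $\rho\in(0,1)$.

With $n$ outcomes, every acquisition rule has worst-case error of order at least $(\log n/n)^{\theta}$, where $\theta=\frac2\pi\arccos\rho$. An explicit rule attains this order when $\log N\ge(\log n)^2\log\log n$. A superpolynomial pool is necessary for any polynomial rate. Randomly chosen outcomes give only a subpolynomial rate, however large the pool. Finally, for one target and any fixed kernel bounded by one, greedy ActiveCQ has expected posterior variance $O(1/n)$, yet its worst-case error stays bounded away from zero.

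## 1 Introduction

Treatments and covariates are often on file for many individuals whose outcomes are expensive to measure. Gao and Sejdinovic (2025) formalize the resulting selection problem as ActiveCQ. They express a causal quantity (CQ) as an integral of the outcome regression and give the regression a Gaussian process (GP) prior. Outcomes are then acquired by information gain (IG) or total variance reduction (TVR).

Their Theorem 2 assumes submodularity and bounds the posterior variance by its full-pool value plus $C\gamma_n/\sqrt n$, where $\gamma_n$ is the maximal information gain. Their experiments measure a different quantity, the squared error against the true CQ.

> **Key Question.** How fast can the true error decay under the best possible choice of outcomes, and how much better is this than choosing at random?

**Challenges.** A lower bound must hold against a learner who inspects an arbitrarily large pool before spending any budget. Such a learner can seek out rare, unusually informative records. The usual moment-matching argument makes informative records rare, so it does not apply directly. We need alternatives under which *every* record is nearly uninformative. An upper bound faces a different obstacle: when strata are small, a constant fraction of them contain no treated unit at all.

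**Contributions.** We answer the question for the model of Assumption 1, which has many small strata of comparable probability. Suppose the pool satisfies $\log N\ge(\log n)^2\log\log n$. Then the worst-case mean squared errors for one CQ are as follows.

| Procedure | Error with $n$ outcomes |
|---|---|
| GP posterior mean with greedy IG or TVR and a fixed kernel bounded by one | at least a constant |
| Random outcomes, best estimator | $\exp\{-(2\operatorname{arccosh}(1/\rho)+o(1))\log n/\log\log n\}$ |
| Best acquisition rule, best estimator | $\Theta\big((\log n/n)^{\frac2\pi\arccos\rho}\big)$ |

The last row is sharp including its logarithm, and its lower bound covers outcome-adaptive rules and every pool size. Selection therefore reduces label complexity by a superpolynomial factor, even under arbitrarily mild imbalance. For all pool sizes we also determine the order of the logarithm of the optimal error.

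## 2 Preliminaries

**Model.** A unit has a stratum $s\in\{1,\dots,d\}$, a treatment $a\in\{0,1\}$ and an outcome $y=f(a,s)+\varepsilon$. We assume $|f|\le1$, independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and no unmeasured confounding. The pool consists of $N$ independent units. The cell probabilities $p(a,s)$ are unknown.

**Assumption 1 (Many balanced strata).** For known constants $K\ge1$ and $\rho\in(0,1)$,
$$N/K\le d\le KN,\qquad \frac{1-\rho}{2d}\le p(a,s)\le\frac{1+\rho}{2d}\quad\text{for all }a,s .$$

In particular, all propensity scores lie in $[\frac{1-\rho}2,\frac{1+\rho}2]$.

**Definition 1.** The target is $\tau=\sum_s q_sf(1,s)$, for one of three choices of $q$:

1. ATE: $q$ is the law of $s$.
2. ATT: $q$ is the law of $s$ given $a=0$. This is $\tau_{\rm ATT}(1,0)$ in ActiveCQ.
3. Distribution shift (DS): $q$ is the uniform distribution.

Every result below holds for each choice.

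Given at least $N/3$ pool units, let $\hat q$ be the corresponding empirical distribution. For DS take $\hat q=q$, and for ATT take $\hat q=0$ if there are no controls. For every $v\in\mathbb R^d$,
$$\max_sq_s\le \frac Cd,\qquad \mathbb E\Big(\sum_s(\hat q_s-q_s)v_s\Big)^2\le\frac CN\sum_sq_sv_s^2. \tag{1}$$
The second bound is the variance bound for a sample mean. For ATT, condition on the number $m$ of controls and use $\mathbb E[1/\max(m,1)]\le C/N$.

**Notation.** Put
$$r=\frac{1-\rho}{1+\rho},\qquad \alpha=\arccos\rho=2\arctan\sqrt r,\qquad \theta=\frac{2\alpha}\pi,\qquad \beta=\operatorname{arccosh}\frac1\rho,$$
and $L(n)=\log n/\log\log n$. The positive constants $c,C,n_0$ depend only on $\rho,K,\sigma$ and may change between occurrences. For a polynomial or power series $Q$, let $\|Q\|_1$ be the sum of its absolute coefficients and $\|Q\|_{[r,1]}=\max_{[r,1]}|Q|$.

## 3 Problem Formulation

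The learner sees all $N$ pairs $(a_i,s_i)$ and may reveal at most $n$ outcomes, including any warm start. Each choice may depend on the pool, on earlier outcomes and on private randomness. This covers batch acquisition and refitted hyperparameters.

Let $R_{\rm act}(n,N)$ be the infimum, over acquisition rules and estimators, of $\sup_{p,f}\mathbb E(\hat\tau-\tau)^2$. The supremum runs over the model of Section 2. Define $R_{\rm rand}(n,N)$ in the same way, with the labeled set a uniformly random $n$-subset of the pool. Its estimator still sees all unlabeled records.

Since a fully labeled pool can simulate any rule, $R_{\rm act}(n,N)\ge R_{\rm rand}(N,N)$.

## 4 Active Estimation by Extrapolation

### 4.1 Weights from stratum counts

Use the first $\lfloor N/2\rfloor$ units to compute $\hat q$. From the rest, retain a $\mathrm{Poisson}(N/4)$ number of units, and output zero if too few are available. Let $M_s$ count the retained treated units in stratum $s$, and let $Y_s$ be the outcome of the first of them. Apart from that exceptional event, the counts behave as independent $\mathrm{Poisson}(bx_s)$ variables, where
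$$b=\frac{(1+\rho)N}{8d},\qquad x_s=\frac{2d\,p(1,s)}{1+\rho}\in[r,1].$$

Fix a real polynomial $Q(x)=1-\sum_{j=1}^Jc_jx^j$. With $(m)_j$ the falling factorial, define
$$h(m)=\sum_{j=1}^Jc_j\frac{(m)_j}{b^j}.$$
Then $h(0)=0$ and $\mathbb Eh(M_s)=1-Q(x_s)$. So if $Q$ is small on $[r,1]$, the weights $h(M_s)$ compensate for the strata that contain no treated unit.

### 4.2 Data acquisition

> **Key Principle.** Acquire outcomes in proportion to their absolute weights. The budget then pays for the first absolute moment of the weights, and the pool pays for their much larger second moment.

Let $Z=\sum_s\hat q_s|h(M_s)|$. Draw strata $S_1,\dots,S_n$ independently with probabilities $\hat q_s|h(M_s)|/Z$, and compute
$$\hat\tau=\frac Zn\sum_{t=1}^n\operatorname{sgn}\big(h(M_{S_t})\big)\,Y_{S_t}. \tag{2}$$
Output this value clipped to $[-1,1]$, or zero if $Z=0$. All units are chosen before any outcome is seen.

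**Proposition 1.** Under Assumption 1, put $D=2+16K$ and $\Xi=\|Q\|_1^2\,J!\,D^J$. Then
$$R_{\rm act}\le C\Big(\|Q\|_{[r,1]}^2+\frac{\|Q\|_1^2}n+\frac\Xi N\Big),\qquad R_{\rm rand}\le C\Big(\|Q\|_{[r,1]}^2+\frac\Xi n\Big).$$
The first bound is attained by (2).

### 4.3 The extremal problem

We need $Q(0)=1$, with $Q$ small on $[r,1]$ and with small coefficients. Lemma 1 constructs such a polynomial. Lemma 2 constructs the dual object, which drives the lower bound.

**Lemma 1.** For $\Lambda\ge1$ and $0<\eta\le1/2$, there is a real polynomial $Q$ of degree at most $\lceil2\Lambda/\eta\rceil$ such that $Q(0)=1$ and
$$\|Q\|_{[r,1]}\le Ce^{-(\alpha-2\eta)\Lambda},\qquad\|Q\|_1\le C\sqrt\Lambda\,e^{(\pi/2-\alpha+2\eta)\Lambda}.$$

**Lemma 2.** For $\Lambda\ge\Lambda_0$, there is a signed measure $\nu$ on $[r,1]$ with $|\nu|([r,1])\le1$ whose moments $m_j=\int x^j\,d\nu$ satisfy
$$m_0\ge re^{-\alpha\Lambda},\qquad\sup_{j\ge1}|m_j|\le C\Lambda^{-1/2}e^{-\pi\Lambda/2}.$$
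The constants $\Lambda_0$ and $C$ are uniform for $\rho$ in compact subsets of $(0,1)$.

**Remark 1.** The function $\frac2\pi\operatorname{Re}\arccos\big(\rho\frac{1+z}{1-z}\big)$ is harmonic in the unit disc slit along $[r,1)$. It equals $0$ on the slit, $1$ on the circle and $\theta$ at the origin. Thus $\theta$ is a harmonic measure. Bias is measured on the slit, and the cost in labels is governed by the circle.

## 5 Error Decay Analysis

Throughout this section, Assumption 1 holds and $n_0\le n\le N$. The proofs are in the appendices.

### 5.1 The optimal rate

**Theorem 1 (Arccosine law).**

1. For every pool size, $R_{\rm act}(n,N)\ge c(\log n/n)^\theta$.
2. If $\log N\ge(\log n)^2\log\log n$, then $R_{\rm act}(n,N)\le C(\log n/n)^\theta$.
3. If $n\to\infty$ and $\log N/(\log n\log\log n)\to\infty$, then $R_{\rm act}(n,N)=n^{-\theta+o(1)}$.

For example, $\rho=1/2$ gives $\theta=2/3$. If $\rho>1/\sqrt2$, then $\theta<1/2$.

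### 5.2 Random outcomes and smaller pools

**Theorem 2.**

1. As $n\to\infty$, uniformly in $N\ge n$, we have $R_{\rm rand}(n,N)=\exp\{-(2\beta+o(1))L(n)\}$.
2. If $n\ge N^{C/\log\log N}$ and $N\to\infty$, then $R_{\rm act}(n,N)=\exp\{-(2\beta+o(1))L(N)\}$.
3. For all $n_0\le n\le N$, we have $\log\big(1/R_{\rm act}(n,N)\big)\asymp\min\{\log n,L(N)\}$.

Thus $N^{O(1/\log\log N)}$ selected outcomes match the leading exponent of the fully labeled pool. Random labeling needs $N^{1-o(1)}$ outcomes to do so. Part 3 shows that any polynomial rate in $n$ requires $\log N\gtrsim\log n\log\log n$.

**Remark 2.** Take $\rho>1/\sqrt2$ and let $N\to\infty$ for each $n$. The full-pool error vanishes, while Theorem 1 keeps the budgeted error above $cn^{-\theta}$. Hence no method has worst-case error bounded by the full-pool risk plus $n^{-1/2}\operatorname{polylog}n$, with constants independent of $N$.

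### 5.3 Posterior variance and true error

Give $f$ a centered GP prior with a kernel $k$ fixed before the pool is drawn, and use noise variance $\sigma^2$. Compute $\hat q$ from the whole pool. Let $\hat\tau_{\rm GP}$ and $V_n$ be the posterior mean and variance of $\sum_s\hat q_sf(1,s)$ after $n$ outcomes. For this single target, IG and TVR select the same units.

**Theorem 3.** Put $\bar V=\sup_p\mathbb EV_n$.

1. For every kernel and every rule whose choices do not depend on outcomes,
$$\sup_{p,f}\mathbb E(\hat\tau_{\rm GP}-\tau)^2\ge c\,(1+n\bar V)^{-\theta/(1-\theta)}.$$
2. Suppose $k(x,x)\le1$ and all $n$ units are acquired one at a time by greedy IG or TVR. Then $\bar V\le C/n$, and consequently the worst-case error is at least $c$.

This is compatible with the theorem of Gao and Sejdinovic, which concerns posterior variance alone. A small posterior variance forces small weights, and removing the confounding bias requires large ones.

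## 6 Related Work

The ActiveCQ variance bound builds on Hübotter et al. (2024). Mussmann (2026) gives a tight approximation ratio for greedy Bayesian design in linear regression. Both compare posterior variances. Allocation methods such as that of Ma and Candès (2026) reduce the asymptotic variance of budgeted estimators. In our model, selection changes the rate itself.

The closest causal work is by Zeng et al. (2024). With all outcomes observed and only overlap assumed, they prove the lower bound $N^{-1}+(d/(N\log N))^2$ for discrete confounders. Tan and Syrgkanis (2026) match it. Those results have no outcome budget, and their model is larger than ours.

Polynomial approximation, factorial-moment estimators and Poissonized priors are standard tools, developed by Jiao et al. (2015) and Wu and Yang (2016, 2019). Polyanskiy et al. (2017) and Polyanskiy and Wu (2019) use complex analysis to find exponents, up to logarithmic factors, for passive estimation of the unseen. We follow that approach. Active selection replaces their average $\chi^2$ constraint by a constraint on every individual count, which Lemma 2 solves sharply.

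Estimator (2) uses the sampling scheme of Hansen and Hurwitz (1943). Theorem 3 quantifies a failure of the kind identified by Robins and Ritov (1997). Its variance bound adapts the greedy argument of Barron et al. (2008).

## 7 Conclusion

With many balanced strata and a sufficiently large pool, the optimal error of ActiveCQ has order $(\log n/n)^{\frac2\pi\arccos\rho}$, while random labeling achieves no polynomial rate. The result relies on two-sided cell bounds with known $\rho$, and we do not determine the rate under overlap alone. The required pools are very large, as Theorem 2 shows they must be. For intermediate pool sizes, the leading constant in $\log(1/R_{\rm act})$ remains open.

# Appendix

## A Upper Bounds

### A.1 Proof of Proposition 1

Running out of units has probability at most $e^{-cN}$. This contribution is absorbed in $C\Xi/N$, so we analyze exact Poisson counts. When $M_s=0$, let $Y_s$ be a fresh outcome from cell $(1,s)$. The variables $Y_s$ are then independent of each other, of the counts and of $\hat q$. They satisfy $\mathbb EY_s=f(1,s)$ and $\mathbb EY_s^2\le1+\sigma^2$.

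**Moments of the weights.** For $M\sim\mathrm{Poisson}(\lambda)$ we have $\mathbb E(M)_j=\lambda^j$ and
$$\mathbb E(M)_j^2=\sum_{l=0}^j\binom jl^2l!\,\lambda^{2j-l}\le j!\,2^j\lambda^j(1+\lambda)^j.$$
Here $\lambda\le b$ and $2+2/b\le D$. The triangle inequality in $L^1$ and in $L^2$ gives
$$\mathbb E|h(M_s)|\le\|Q\|_1,\qquad\mathbb Eh(M_s)^2\le\Xi .$$

**The full-pool statistic.** Put $H=\sum_s\hat q_sh(M_s)Y_s$, and define $H_0$ likewise with $q$ in place of $\hat q$. Then
$$|\mathbb EH_0-\tau|=\Big|\sum_sq_sQ(x_s)f(1,s)\Big|\le\|Q\|_{[r,1]}.$$
By independence and (1), both $\operatorname{Var}H_0$ and $\mathbb E(H-H_0)^2$ are at most $C\Xi/N$. Therefore
$$\mathbb E(H-\tau)^2\le C\big(\|Q\|_{[r,1]}^2+\Xi/N\big).$$
The same calculation, with $|h(M_s)|$ in place of $h(M_s)Y_s$, gives $\mathbb EZ^2\le C(\|Q\|_1^2+\Xi/N)$.

**Selected outcomes.** Condition on the pool, the counts and all outcomes. Estimator (2) has mean $H$ and variance at most $\frac Zn\sum_s\hat q_s|h(M_s)|Y_s^2$. The expectation of this bound is at most $(1+\sigma^2)\mathbb EZ^2/n$. Clipping cannot increase the error, so the first claim follows.

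**Random outcomes.** Write $H=\sum_iw_iy_i$ and use the clipped value of $\frac Nn\sum_{i\text{ labeled}}w_iy_i$. Before clipping, its conditional mean is $H$ and its conditional variance is at most $\frac Nn\sum_iw_i^2y_i^2$. By (1), $\sum_s\mathbb E\hat q_s^2\le C/N$, so the expected conditional variance is at most $C\Xi/n$. ∎

### A.2 Proof of Lemma 1

Put $\kappa=1-\eta$, $r'=\kappa r$, $\rho'=(1-r')/(1+r')$ and $\alpha'=\arccos\rho'=2\arctan\sqrt{r'}$. Then $\alpha'\ge\alpha-2\eta$. On the unit disc define
$$w(z)=\rho'\frac{1+z}{1-z},\qquad F(z)=\cosh\big(\Lambda\arccos w(z)\big),\qquad U(z)=(1-z)F(z).$$

The map $w$ sends the disc to the right half-plane and $[r',1)$ to $[1,\infty)$. On that ray the two boundary values of $\arccos$ are $\pm i\operatorname{arccosh}w$. Since $\cosh$ is even, $F$ extends analytically to the whole disc, and it has real coefficients. Moreover:

- $|F|\le1$ on $[r',1)$.
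- $F(0)=\cosh(\Lambda\alpha')$.
- $|F|\le E:=e^{\pi\Lambda/2}$ on the disc, because $0\le\operatorname{Re}\arccos w\le\pi/2$.

**The derivative.** Write $\zeta=\arccos w$. Using $(1-z)w'=w+\rho'$, we get
$$(1-z)F'(z)=-\Lambda\,\frac{(\cos\zeta+\rho')\sinh(\Lambda\zeta)}{\sin\zeta}.$$
The fraction is analytic and bounded on the strip $|\operatorname{Re}\zeta|\le\pi/2$. On the boundary lines $\zeta=\pm\pi/2+it$,
$$|\cos\zeta+\rho'|^2=\sinh^2t+\rho'^2\le\cosh^2t=|\sin\zeta|^2.$$
By the Phragmén–Lindelöf principle, the fraction has modulus at most $E$ throughout the strip. Hence $|U|\le2E$ and $|U'|\le2\Lambda E$ on the disc.

**The coefficients.** Parseval's identity gives $\sum U_j^2\le4E^2$ and $\sum j^2U_j^2\le4\Lambda^2E^2$. Apply Cauchy–Schwarz separately to $j\le\Lambda$ and $j>\Lambda$, as in the proof of Carlson's inequality:
$$\|U\|_1\le\sqrt{2\Lambda}\cdot2E+\sqrt{2/\Lambda}\cdot2\Lambda E\le6\sqrt\Lambda\,E.$$

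**Truncation.** Let $J=\lceil2\Lambda/\eta\rceil$ and
$$Q(x)=\frac1{\cosh(\Lambda\alpha')}\sum_{j\le J}U_j\kappa^jx^j.$$
For $x\in[r,1]$ we have $|U(\kappa x)|\le1$. The omitted tail of the series is at most $\kappa^J\|U\|_1\le6\sqrt\Lambda\,e^{-(2-\pi/2)\Lambda}\le C$. Both bounds now follow from $\cosh(\Lambda\alpha')\ge\frac12e^{(\alpha-2\eta)\Lambda}$. ∎

### A.3 Upper bounds in Theorems 1 and 2

**Theorem 1.** Choose $\Lambda$ with $e^{\pi\Lambda}=n/\log n$, so that $\Lambda e^{\pi\Lambda}\le n$. Whenever $N\ge nJ!D^J$, Lemma 1 and Proposition 1 give
$$R_{\rm act}\le Ce^{4\eta\Lambda}e^{-2\alpha\Lambda}=Ce^{4\eta\Lambda}(\log n/n)^\theta.$$

For part 2, take $\eta=1/\Lambda$. Then $J=\lceil2\Lambda^2\rceil$ and
$$\log(nJ!D^J)\le(4/\pi^2+o(1))(\log n)^2\log\log n,$$
which is at most $\log N$ for large $n$.

For part 3, fix $\eta$. Then $\log(nJ!D^J)=O(\eta^{-1}\log n\log\log n)$, so the pool condition eventually holds. Now let $\eta\downarrow0$.

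**Theorem 2.** Let $T_J$ be the Chebyshev polynomial and put
$$Q_J(x)=T_J\Big(\frac{1+r-2x}{1-r}\Big)\Big/\cosh(\beta J).$$
Then $Q_J(0)=1$ and $\|Q_J\|_{[r,1]}\le2e^{-\beta J}$. All its roots lie in $[r,1]$, so $\|Q_J\|_1\le(1+1/r)^J$. We apply Proposition 1 three times.

1. Take $J=\lfloor(1-\eta)L(n)\rfloor$. Then $\Xi/n=n^{-\eta+o(1)}$, which is negligible against $e^{-2\beta J}$. Let $\eta\downarrow0$.
2. Take $J=\lfloor(1-\eta)L(N)\rfloor$. Then $\Xi/N=N^{-\eta+o(1)}$. Also $\|Q_J\|_1^2/n\le e^{-2\beta J}$ once $\log n\ge(2\beta+2\log(1+1/r))L(N)$. Let $\eta\downarrow0$.
3. Take $J=\lfloor c\min\{\log n,L(N)\}\rfloor$, with $c$ so small that $\|Q_J\|_1^2\le\sqrt n$ and $\Xi\le\sqrt N$. The risk is then at most $C\exp(-c'\min\{\log n,L(N)\})$. ∎

## B Lower Bounds

### B.1 Proof of Lemma 2

Define
$$x(u)=\frac{\cosh u-\rho}{\cosh u+\rho},\qquad\psi(u)=\big(1-x(u)^2\big)\frac{x'(u)}{x(u)}.$$
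On $[0,\infty)$, the function $x$ increases from $r$ towards $1$. Let $\nu$ be the image under $x$ of the measure $r\psi(u)\sin(\Lambda u)\,du$ on $(0,\infty)$. Its total variation is at most $r\int_r^1dx/x\le1$. Since $x$ is even and $\psi$ is odd,
$$m_j=\frac r2\operatorname{Im}\int_{\mathbb R}x(u)^j\psi(u)e^{i\Lambda u}\,du.$$

**Shifting the contour.** In the strip $0\le\operatorname{Im}u\le\pi/2$ we have $\operatorname{Re}\cosh u\ge0$, so $x$ is analytic and $|x|\le1$. The function $\psi$ decays exponentially as $|\operatorname{Re}u|\to\infty$. Its only pole in the strip is the simple zero $u=i\alpha$ of $x$, where its residue is $1$. The factor $x^j$ cancels this pole for $j\ge1$.

Shift the contour to $u=v+i\pi/2$. On that line $x=e^{it}$, where
$$v=\varphi(t):=\operatorname{arcsinh}\big(\rho\cot(t/2)\big),\qquad\psi\,du=i(1-e^{2it})\,dt,$$
and $t$ runs from $2\pi$ down to $0$. The residue theorem yields
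$$m_j=r\pi e^{-\alpha\Lambda}\mathbf 1\{j=0\}-\frac r2e^{-\pi\Lambda/2}\operatorname{Re}I_j,\qquad I_j=\int_0^{2\pi}(1-e^{2it})\,e^{i(jt+\Lambda\varphi(t))}\,dt.$$
Since $\alpha<\pi/2$, it remains to show that $|I_j|\le C\Lambda^{-1/2}$ uniformly in $j$.

**The oscillatory integral.** The integrand at $2\pi-t$ is the conjugate of the integrand at $t$. So it suffices to integrate over $(0,\pi)$.

Put $g=\sin^2(t/2)$ and $B=g(\rho^2+(1-\rho^2)g)\le g$. Then $\varphi'=-\frac\rho2B^{-1/2}$ and $B'\ge\rho^2\sin(t/2)\cos(t/2)$. Consequently
$$\varphi''=\frac\rho4B^{-3/2}B'\ge\frac{\rho^3}4\cos(t/2)\ge\frac{\rho^3}{4\pi}(\pi-t).$$

Van der Corput's lemma states that a smooth real phase with $|\Psi''|\ge\lambda$ on an interval satisfies $|\int e^{i\Psi}|\le8\lambda^{-1/2}$ there (Stein, 1993, Chapter VIII, §1.2). For $\Psi=jt+\Lambda\varphi$ and $0<t_1<\pi$, this gives
$$\Big|\int_0^{t_1}e^{i\Psi(t)}\,dt\Big|\le\frac C{\sqrt{\Lambda(\pi-t_1)}}.$$
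The amplitude $1-e^{2it}$ vanishes at $\pi$, and its derivative has modulus $2$. Integration by parts therefore gives
$$|I_j|\le C\int_0^\pi\frac{dt_1}{\sqrt{\Lambda(\pi-t_1)}}\le\frac C{\sqrt\Lambda}.$$
All constants are locally uniform in $\rho$. ∎

### B.2 Two priors

To leave room for normalization, put $\rho_d=\rho-d^{-1/4}$, and define $r_d,\alpha_d,\beta_d$ from $\rho_d$. For the rest of the paper let $b=(1+\rho_d)N/d\in[1/K,2K]$.

Take any signed measure $\nu$ on $[r_d,1]$ with total variation at most $1$. Write $m_j$ for its moments and suppose $m_0>0$. Set
$$\tilde\nu(dx)=\tfrac14e^{b(x-1)}\nu(dx),\qquad\Pi_0=2|\tilde\nu|+\big(1-2|\tilde\nu|([r_d,1])\big)\delta_1 .$$
Let $\Pi$ be the average of $\Pi_0$ and its reflection about the midpoint of $[r_d,1]$. Then $\Pi$ is a probability measure with
$$\Pi\ge|\tilde\nu|,\qquad\Pi(\{1\})\ge\tfrac14,\qquad\int x\,d\Pi=\frac1{1+\rho_d}.$$
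The atom at $1$ supplies decoy strata. They ensure that even a very large count does not single out an informative stratum.

**Parameters.** Under the prior $\mathbb P_\pm$, draw independent pairs $(x_s,\xi_s)$ with
$$x_s\sim\Pi,\qquad\xi_s\in\{-1,1\},\qquad\mathbb E_\pm[\xi_s\mid x_s]=\pm\frac{d\tilde\nu}{d\Pi}(x_s).$$
Put $t_s=(1+\rho_d)x_s$ and $\zeta=\frac12(\frac1d\sum_st_s-1)$. Define
$$f(1,s)=\xi_s,\quad f(0,s)=0,\quad p(1,s)=\frac{t_s}{2d(1+\zeta)},\quad p(0,s)=\frac1{2d(1+\zeta)}.$$

**Data.** In each stratum, independently generate $M_s\sim\mathrm{Poisson}(bx_s)$ treated units and $\mathrm{Poisson}(N/d)$ controls. Order all $T$ units uniformly at random and run the procedure on the first $N$. If $T<N$, query nothing and output zero. We call the treatments and strata of all $T$ units the *unlabeled data*.

**Validity.** Let $G=\{|\zeta|\le d^{-1/4}/4,\ T\ge N\}$. Given the parameters, $T$ is Poisson with mean $2N(1+\zeta)$. Hoeffding's inequality and a Poisson tail bound give
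$$\mathbb P_\pm(G^c)\le Ce^{-c\sqrt d}.$$
On $G$, Assumption 1 holds because $t_s\in[1-\rho_d,1+\rho_d]$. Given the parameters and $T\ge N$, the pool is an independent sample from $p$. Hence $\mathbb E_\pm[(\hat\tau-\tau)^2\mathbf 1_G]$ is at most the worst-case risk of the procedure.

**Information in one stratum.** The unlabeled data have the same law under both priors. Given these data, the signs $\xi_s$ are independent, and the law of $\xi_s$ depends only on $M_s$. We have
$$\mathbb E_\pm[\xi_s\mathbf 1\{M_s=j\}]=\pm\frac{e^{-b}b^j}{4\,j!}m_j,\qquad\mathbb P_\pm(M_s=j)\ge\frac{e^{-b}b^j}{4\,j!}.$$
Therefore
$$\mathbb E_\pm[\xi_s\mid M_s=j]=\pm\mu_j,\qquad|\mu_j|\le|m_j|. \tag{3}$$

**Separation.** Let $\omega(x)=1$ for ATT and DS, and $\omega(x)=\frac12(1+(1+\rho_d)x)$ for ATE. In each case $\tau$ differs from $\frac1d\sum_s\omega(x_s)\xi_s$ by at most $|\zeta|$. With $\Delta=\int\omega\,d\tilde\nu$, it follows that
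$$\mathbb E_\pm|\tau\mp\Delta|\le C/\sqrt d. \tag{4}$$
The constant Taylor coefficient of $\omega(x)e^{bx}$ is at least $1/2$, and its $j$th coefficient lies in $[0,(1+b)^j/j!]$. Thus
$$\Delta\ge\frac{e^{-b}}4\Big(\frac{m_0}2-\sum_{j\ge1}\frac{(1+b)^j}{j!}|m_j|\Big). \tag{5}$$

**Lemma 3.** Suppose the laws of the procedure's observations under $\mathbb P_+$ and $\mathbb P_-$ are within total variation $1/4$. If $d$ and $\Delta\sqrt d$ are sufficiently large, its worst-case risk is at least $\Delta^2/16$.

*Proof.* We have $\mathbb P_+(\hat\tau\le0)+\mathbb P_-(\hat\tau>0)\ge3/4$, so one of these events has probability at least $3/8$. By (4), its intersection with $G\cap\{|\tau\mp\Delta|\le\Delta/2\}$ has probability at least $1/4$. On that intersection the error is at least $\Delta/2$. ∎

### B.3 Lower bound in Theorem 1

Take $\nu$ from Lemma 2, applied with $\rho_d$. Note that $\alpha_d=\alpha+O(d^{-1/4})$. For a large constant $\Lambda_1$ and all $\Lambda_1\le\Lambda\le\log d$, Lemma 2 and (5) give
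$$\Delta\ge ce^{-\alpha\Lambda},\qquad\delta:=\sup_{j\ge1}|m_j|\le C\Lambda^{-1/2}e^{-\pi\Lambda/2}\le\tfrac12. \tag{6}$$

Strengthen the learner by revealing all unlabeled data, and by revealing $\xi_s$ exactly whenever a treated unit in stratum $s$ is queried. Control outcomes and further queries in a revealed stratum then carry no information.

Every newly revealed stratum has $M_s\ge1$. Given the unlabeled data, its sign is independent of the past. By (3), the conditional Kullback–Leibler divergence of that query is
$$\mu_{M_s}\log\frac{1+\mu_{M_s}}{1-\mu_{M_s}}\le3\delta^2 .$$
The chain rule bounds the total divergence by $3n\delta^2$ for every adaptive rule.

Choose $\Lambda$ with $e^{\pi\Lambda}=An/\log n$. Then $n\delta^2\le C/A$. For a large constant $A$, Pinsker's inequality bounds the total variation by $1/4$. Also
$$\Delta^2\ge c(\log n/n)^\theta .$$
Since $\theta<1$ and $d\ge n/K$, we have $\Delta\sqrt d\to\infty$. Lemma 3 proves part 1, and with it the lower bound in part 3. ∎

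### B.4 Lower bounds in Theorem 2

Let $z_0<\dots<z_J$ be the Chebyshev extreme points of $[r_d,1]$, with Lagrange basis $\ell_0,\dots,\ell_J$. The sign of $\ell_i(0)$ is $(-1)^i$. Interpolating the Chebyshev polynomial therefore gives $\sum_i|\ell_i(0)|=\cosh(\beta_dJ)$. The measure
$$\nu=\frac1{\cosh(\beta_dJ)}\sum_i\ell_i(0)\,\delta_{z_i}$$
has total variation $1$. Its moments satisfy $m_0\ge e^{-\beta_dJ}$, $m_1=\dots=m_J=0$, and $|m_j|\le1$ for $j>J$.

Fix $\eta>0$ and take $J=\lceil(1+\eta)L(n)\rceil$, so that $J!=n^{1+\eta+o(1)}$. Since $\beta_d=\beta+O(d^{-1/4})$, inequality (5) gives $\Delta\ge ce^{-\beta J}=n^{-o(1)}$.

Condition on the unlabeled data and the labeled set. By (3), the outcomes have identical laws under the two priors unless some labeled treated unit lies in a stratum with $M_s>J$. Under random labeling, this event has probability at most
$$\frac nN\,d\;\mathbb E[M_1\mathbf 1\{M_1>J\}]\le\frac{nKb^{J+1}}{J!}\longrightarrow0 .$$
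Lemma 3 gives $R_{\rm rand}\ge ce^{-2\beta J}$, uniformly in $N\ge n$. Letting $\eta\downarrow0$ proves part 1.

The lower bound in part 2 follows from $R_{\rm act}(n,N)\ge R_{\rm rand}(N,N)$. Combining that inequality with Theorem 1 completes part 3. ∎

## C Proof of Theorem 3

### C.1 Small variance forces bias

Write $\hat\tau_{\rm GP}=\sum_iw_iy_i$. The weights do not depend on outcomes, and at most $n$ of them are nonzero. Under the GP, the noise alone contributes $\sigma^2\|w\|_2^2$ to the posterior variance. Hence $V_n\ge\sigma^2\|w\|_1^2/n$, and
$$W:=1+\sup_p\mathbb E\|w\|_1\le1+\sqrt{n\bar V}/\sigma .$$
It suffices to prove that the risk is at least $cW^{-2\theta/(1-\theta)}$.

If $W>n^{(1-\theta)/2}$, this follows from Theorem 1. Otherwise use the prior $\mathbb P_+$ of Appendix B.3, with $\Lambda$ defined by $e^{(\pi/2-\alpha)\Lambda}=AW$. For a large constant $A$ and large $n$, (6) applies and gives
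$$\Delta\ge cW^{-\theta/(1-\theta)}\ge cn^{-\theta/2},\qquad4W\delta\le\Delta/8 .$$

Let $\mathcal E=\{\|w\|_1\le4W\}$. Markov's inequality gives $\mathbb P_+(\mathcal E\cap G)\ge1/2$. By (3), every outcome has mean at most $\delta$ in absolute value, given the unlabeled data and the weights. Thus
$$|\mathbb E_+[\hat\tau_{\rm GP}\mathbf 1_{\mathcal E}]|\le4W\delta .$$
Since $|f|\le1$ and the noise is independent and centered,
$$|\mathbb E_+[\hat\tau_{\rm GP}\mathbf 1_{\mathcal E\setminus G}]|\le4W\,\mathbb P_+(G^c).$$
Combining these bounds with (4), we obtain for large $n$
$$\mathbb E_+[(\tau-\hat\tau_{\rm GP})\mathbf 1_{\mathcal E\cap G}]\ge\frac\Delta2-\frac C{\sqrt d}-4W\delta-4W\,\mathbb P_+(G^c)\ge\frac\Delta4 .$$
By Cauchy–Schwarz, the worst-case risk is at least $\Delta^2/16$. ∎

### C.2 Greedy acquisition has small variance

Fix the pool and compute covariances under the GP. Write $X=\sum_s\hat q_sf(1,s)$. For the analysis only, define
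$$v_i=\frac{\mathbf 1\{a_i=1\}\,q_{s_i}}{N\,p(1,s_i)},\qquad R=\operatorname{Var}\Big(X-\sum_iv_iy_i\Big).$$
Then $0\le v_i\le C/N$.

Let $\phi$ be the feature map of $k$, and put $\bar\phi=\sum_sq_s\phi(1,s)$. Over the random pool, $\sum_iv_i\phi(a_i,s_i)$ is an average of bounded independent vectors with mean $\bar\phi$. Its mean squared distance from $\bar\phi$ is therefore at most $C/N$. The same holds for $\sum_s\hat q_s\phi(1,s)$, by (1) applied coordinatewise. The noise contributes $\sigma^2\|v\|_2^2\le C/N$ to $R$. Hence $\mathbb ER\le C/N$.

Let $X_t$ be $X$ minus its posterior mean after $t$ queries. Then
$$V_t=\operatorname{Cov}(X_t,X)\le\sqrt{V_tR}+\|v\|_1\max_i|\operatorname{Cov}(X_t,y_i)| .$$
Put $e_t=V_t-R$. If $e_t>0$, the maximum is at least $e_t/(2\|v\|_1)$. It is attained at an unlabeled unit, since labeled outcomes are uncorrelated with $X_t$.

Querying that unit reduces the variance by at least its squared covariance divided by $1+\sigma^2$. The greedy choice does at least as well, so $e_{t+1}\le e_t-e_t^2/C$. While the sequence stays positive, $1/e_{t+1}\ge1/e_t+1/C$. As $e_t$ is nonincreasing, $e_n\le C/n$ in every case.

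Therefore $\mathbb EV_n\le C/N+C/n\le C/n$. The greedy choices do not depend on outcomes, so part 1 gives the constant lower bound. ∎
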